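# Replica symmetric ensembles and the information capacity of a neural network with Gaussian weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest amount of information that a layer of noisy neurons can convey when the distribution of its input patterns may be matched to its synaptic weights. The weights are independent Gaussians, the input rates take finitely many values in fixed proportions, and the noise is Gaussian with positive variance. The transfer function is arbitrary, and may be threshold-linear. The capacity per input cell converges in the thermodynamic limit. Its value is a supremum of replica-symmetric expressions, with arbitrarily many order parameters, under a stability constraint whose tolerance is sent to zero. The proof shows that a tilt of a Gaussian matrix which is Lipschitz in operator norm can be approximated by a mixture of Gaussians conditioned on boundedly many matrix-vector products.

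## I. Introduction

Schultz and Treves [1] studied the information conveyed by a layer of threshold-linear units whose inputs fire independently of one another and of the weights. They derived a replica-symmetric formula and asked when it can be trusted. For such inputs and Gaussian weights, the formula has since been proved for a wide class of output channels [2].

The most that a given network can convey, its Shannon capacity, is harder to find, because the input distribution may depend on the weights. It is known for noiseless binary units with continuous inputs [3], and for linear units under a power constraint [4]. Replica calculations for related channels either keep the inputs independent of the weights [5], or treat a particular way of choosing them and then meet replica symmetry breaking [6]. Recent solutions of non-convex spin glasses (see [7] and its references) concern a given Hamiltonian, whereas here the effective Hamiltonian depends on the unknown optimal distribution. To our knowledge, even the existence of the limiting capacity was open.

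We prove that the limit exists for the model below, and give a variational formula for it (Theorem 3). Each cell receives a few hidden labels, and the weights are drawn conditionally on them. The information in such a planted ensemble is replica symmetric. The ensemble describes a typical network if the planting is nearly undetectable, and this too is decided by a replica-symmetric calculation. The main work is to show that these ensembles do as well as any input distribution.

Undetectable planting is an established idea [8], and is close in spirit to the constructive and un-inverted forms of the Parisi formula [9]. Our converse rests on two general results. Theorem 4 is a matrix analogue of Austin's junta theorem [10], and is related to the equivalence of low-degree polynomials and message passing [11]. Theorem 6 resembles the decompositions of Gibbs measures by Eldan and Austin [12], whose errors would here be of the same order as the information itself.

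There are $N$ input cells and $M$ output cells, with $M/N\to\alpha\in(0,\infty)$. Input rates lie in a finite set $\mathcal A\subset\mathbb R$ with at least two elements. The allowed patterns $\eta$ form the set $\mathcal X\subset\mathcal A^N$ having a prescribed histogram, which tends to a positive probability vector $p$. This fixes the sparseness of the code. The outputs are

$$\xi_j=g(z_j+\sigma\epsilon_j),\qquad z=J\eta/\sqrt N .$$

Here $\sigma>0$, the $\epsilon_j$ and the entries of $J$ are independent standard Gaussians, and $g$ is a Borel function. Threshold-linear units have $g(u)=[\xi_0+u]^+$. We study

$$\mathcal C(J)=\max_P\Big\{I(\eta;\xi)+\mathbb E\sum_j\chi(z_j)\Big\},\tag{1}$$

where $J$ is fixed, $P$ ranges over all distributions on $\mathcal X$, and $\chi$ is a Lipschitz function. The capacity is the case $\chi=0$. Other choices can represent a cost of firing. For constant $g$, Eq. (1) is the ground state energy of a perceptron with discrete couplings, a setting in which replica symmetry breaking is predicted [13].

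We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the trace norm. The symbols $G,G'$ denote independent standard Gaussian arrays, $\gamma$ their law, $\mathcal L$ the law of a variable, $D$ relative entropy, and $W_2$ Wasserstein distance. Constants $K$ do not depend on $N$ and may change from line to line.

We use three known inequalities [14–16] for laws with finite second moments:

$$W_2(\mu,\gamma)^2\le 2D(\mu\|\gamma),\tag{2}$$

$$D(\mu\|\gamma)\le D(\mu'\|\gamma)+W_2(\mu,\mu')\big(\mathbb E_\mu|\nabla\ln (d\mu/d\gamma)|^2\big)^{1/2},\tag{3}$$

$$D(\mu_\tau\|\gamma)\le D(\mu'\|\gamma)+W_2(\mu,\mu')^2/\tau .\tag{4}$$

In (4), $\mu_\tau$ is the law of $\sqrt{1-\tau}\,X+\sqrt\tau\,G$ with $X\sim\mu$.

## II. Calculation of mutual information

A *read-out* is a Markov kernel from the rate $\xi_j$ to a symbol $y_j$ in a finite set, with all its probabilities bounded below. It is applied independently to each cell. Because of the noise, the resulting channel $W(y|z)$ is Lipschitz in $z$. Let $\mathcal C_W$ denote (1) with $y$ in place of $\xi$.

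**Lemma 1.** (a) For every $\varepsilon>0$ there is a read-out such that, for all $J$ and $P$,
$$0\le I(\eta;\xi)-I(\eta;y)\le\varepsilon(M+\mathbb E|z|^2).$$

(b) For a fixed read-out and any coupled random vectors $z,z'$ with outputs $y,y'$,
$$|I(z;y)-I(z';y')|\le K\,\mathbb E\sum_j|z_j-z_j'|.$$

*Proof.* (a) Let $\varrho$ be the image of the Cauchy law under $g$. Given $z_j=z$, the density of $\xi_j$ relative to $\varrho$ is at most $K(1+z^2)$, and is continuous in $z$ in the supremum norm. Let $e(z)$ be the fall in its relative entropy to $\varrho$ when rates are sorted into finitely many bins. Since

$$I(\eta;\xi)=\sum_j\mathbb E\,D(\mathcal L(\xi_j|z_j)\|\varrho)-D(\mathcal L(\xi)\|\varrho^{\otimes M}),$$

binning costs at most $\sum_j\mathbb E\,e(z_j)$. Now $e(z)\le\ln[K(1+z^2)]$. As the bins are refined, $e$ decreases to zero, uniformly on compact sets by Dini's theorem. So we can arrange that $e(z)\le\varepsilon(1+z^2)/2$. Finally, replace each symbol by a uniform one with a small probability. By Fano's inequality this costs at most $\varepsilon M/2$.

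(b) If $Q$ is the law of $y$, changing one symbol changes $\ln Q$ by at most $K$. Couple $y,y'$ at mean Hamming distance at most $K\mathbb E\sum_j|z_j-z'_j|$. The inequality $H(y')\le-\mathbb E\ln Q(y')$ and its mirror image then bound $|H(y)-H(y')|$. The conditional entropies are sums of Lipschitz functions of the $z_j$. ∎

In particular, $\mathcal C_W$ is $K\sqrt N$-Lipschitz in the operator norm of $J$.

We now plant a pattern. Fix an integer $k$ and $\tau\in(0,1)$. A *list* consists of matrices $a=(a',a'')\in\mathbb R^{M\times 2k}$ and $b=(b',b'')\in\mathbb R^{N\times2k}$, with blocks of $k$ columns, and a pattern $\eta\in\mathcal A^N$ in the column span of $b'$. We require $a''^Ta''=MI$ and $b'^Tb'=NI$. Shuffle the rows of $a$ uniformly, shuffle those of $(\eta,b)$ independently, and set

$$J=\frac{ab^T}{\sqrt N}+\sqrt{1-\tau}\;P^\perp_{a''}GP^\perp_{b'}+\sqrt\tau\,G',\tag{5}$$

where $P^\perp$ projects away from the indicated columns. The resulting law of $(\eta,J)$ is the *planted law* of the list.

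Put $\bar z=ab^T\eta/N$, so that $z-\bar z=\sqrt{\tau/N}\,G'\eta$. Let $\bar y$ be the output of $W$ on $\bar z$, and put

$$\bar I=I(\bar z;\bar y|J)+\sum_j\chi(\bar z_j).$$

By Lemma 1(b), $\bar I$ is within $K\sqrt\tau N$ of $I(\eta;y|J)+\mathbb E\sum_j\chi(z_j)$. Since $J$ and $\bar y$ are independent given $\bar z$,

$$I(\bar z;\bar y|J)=I(\bar z;\bar y)-\mathbb E\,D(\mathcal L(J|\bar y)\|\gamma)+D(\mathcal L(J)\|\gamma).\tag{6}$$

## III. Replica symmetric solution

An *ensemble* $E$ is the single-cell counterpart of a list. It consists of $k$, $\tau$, and finitely supported laws for $a=(a',a'')\in\mathbb R^{2k}$ and for $(\eta,b)\in\mathcal A\times\mathbb R^{2k}$. We require that $\mathbb E\,a''a''^T=\mathbb E\,b'b'^T=I$ and that $\eta$ be a linear function of $b'$. Put $\bar z=a\cdot\mathbb E[b\eta]$ and draw $y$ from $W(\cdot|\bar z)$.

Let $\Pi',\Pi''$ project onto the first and last $k$ coordinates. The order parameters are positive semidefinite $2k\times2k$ matrices $q,r$ with $\Pi'q\Pi'\preceq I$ and $\Pi''r\Pi''\preceq\alpha I$. Define

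$$\Psi(\zeta;q,\Lambda)=2D\Big(\mathcal L\big(q^{1/2}\zeta+(I-q^{1/2}\Lambda q^{1/2})^{1/2}G\big)\,\Big\|\,\gamma\Big),$$

$$\psi(q,r)=\alpha\,\Psi\big(a;q,(1-\tau)\Pi'\big)+\Psi\big(b;r,(1-\tau)\Pi''/\alpha\big).$$

These are finite-dimensional integrals. The replica-symmetric solution is the largest saddle-point value,

$$\mathcal D(E)=\tfrac12\max\big\{\psi(q,r)-\operatorname{tr}qr:\ r=\nabla_q\psi,\ q=\nabla_r\psi\big\}.\tag{7}$$

Define $\mathcal D_y(E)$ in the same way, with the first term of $\psi$ computed for the law of $a$ given $y$ and then averaged over $y$. Finally, put

$$\mathcal I(E)=\alpha I(a;y)+\alpha\,\mathbb E\chi(\bar z)-\mathcal D_y(E)+\mathcal D(E).$$

**Proposition 2.** Fix $k$, $\tau$ and a read-out. Take a sequence of lists with $|a|^2+|b|^2=O(N)$ and $o(N/\ln N)$ distinct rows. Let $E_N$ be the ensembles given by their empirical laws. Then

$$N^{-1}D(\mathcal L(J)\|\gamma)-\mathcal D(E_N)\to0,\qquad N^{-1}\bar I-\mathcal I(E_N)\to0 .$$

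For every ensemble $E$ there is such a sequence whose empirical laws tend to those of $E$, and for which $N^{-1}D(\mathcal L(J)\|\gamma)\to\mathcal D(E)$ and $N^{-1}\bar I\to\mathcal I(E)$.

The proof is in the Appendix. Thus $\mathcal D$ measures how visible the planting is in the weights. For centred labels, $q=r=0$ is a saddle point, and $\mathcal D=0$ says that no other saddle point overtakes it. This is a global stability condition, in contrast to the local one examined in [1].

Call $E$ *$\delta$-stable* if $\mathcal D(E)\le\delta$, $\tau\le\delta$, and the law of $\eta$ is within $\delta$ of $p$ in total variation.

**Theorem 3.** In the model of Section I, for each read-out, $\mathcal C_W(J)/N$ converges almost surely and in mean to

$$c_W=\lim_{\delta\downarrow0}\ \sup\{\mathcal I(E):E\text{ is }\delta\text{-stable}\}.\tag{8}$$

For $0<\delta<1$ the supremum is within $K\sqrt\delta$ of $c_W$, where $K$ depends only on the model and the read-out. Moreover, $\mathcal C(J)/N$ converges almost surely and in mean to $\sup_Wc_W$.

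For orientation, take $k=1$ and $b'\propto\eta$. Formally, let $a',a'',b''$ be independent centred Gaussians of variances $1-\tau$, $1$ and $(1-\tau)/\alpha$. This describes weights independent of the pattern, and as $\tau\to0$ the expression $\mathcal I$ takes the one-overlap form of [1]. Further labels describe how patterns are matched to the weights.

*Proof of the lower bound in Theorem 3.* Realise a $\delta$-stable ensemble $E$ by Proposition 2. Alter $\eta$ in at most $(\delta+o(1))N$ places to obtain $\tilde\eta\in\mathcal X$. By (2), $\mathbb E\|J\|\le K\sqrt N$ under the planted law. Hence $J\tilde\eta/\sqrt N$ and $\bar z$ are at mean $\ell^1$ distance at most $K\sqrt\delta N$.

The law of $\tilde\eta$ given $J$ is a competitor in (1). By Lemma 1(b), the planted mean of $\mathcal C_W$ is therefore at least $\bar I-K\sqrt\delta N$. By (2) and the Lipschitz bound, its mean under $\gamma$ differs by at most $K\sqrt\delta N$. Thus

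$$\liminf N^{-1}\mathbb E_\gamma\mathcal C_W\ge\mathcal I(E)-K\sqrt\delta .\qquad∎\tag{9}$$

## IV. Sufficiency of the stable ensembles

We first show that a robust function of a Gaussian matrix is nearly determined by a few of its matrix-vector products. Call $U:\mathbb R^{n\times n}\to\mathbb R^{n\times n}$ *robust*, with bound $K$ and modulus $\varpi$, if

$$\|U(X)\|_*\le K,\qquad |U(X)-U(X')|\le\varpi(\|X-X'\|/\sqrt n).$$

Here $\varpi$ is bounded and increasing, with $\varpi(0+)=0$.

A *query* to $G$ is a vector $v$, chosen in the light of earlier answers. Its answer is $(Gv,G^Tv)$. Given the answers, $G$ has the law of $G_0+QG'Q$, where $G_0$ is known and $Q$ projects away from the queries. This is the conditioning used by Bolthausen [17].

**Theorem 4.** For every $K$, $\varpi$ and $\varepsilon>0$ there is a $k$, independent of $n$, such that for every robust $U$ with this bound and modulus, $k$ queries suffice to make
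$$\mathbb E\big|U(G)-\mathbb E[U(G)\,|\,\text{answers}]\big|^2\le\varepsilon.$$

For $\rho>0$ put $U_\rho(X)=\mathbb E\,U(X+\rho G)$. As $\rho\to0$ this tends to $U$, uniformly in $X$ and $n$. Its derivative is the following operator on matrices:

$$A(X)=\rho^{-1}\mathbb E[U(X+\rho G)\otimes G].$$

Bessel's inequality gives $|A|\le K/\rho$, and shows that $A$ has modulus $\varpi/\rho$. With $Y=A(G)$ and $Y'=A^T(G)$, define the *sensitivity matrix*

$$S(X)=\mathbb E[YY^T+Y^TY+Y'Y'^T+Y'^TY'].$$

It is positive semidefinite with trace $4|A|^2$, and it is again a robust map.

**Lemma 5.** Given $K,\varpi,\rho,\varepsilon$, there are $\lambda,K'>0$ with the following property for all $n$ and $X$. Let $P$ be the spectral projection of $S(X)$ on $[\lambda,\infty)$, and let $\mathcal T(Z)=Z-P^\perp ZP^\perp$. There is an operator $R=\mathcal TR\mathcal T$, measurable in $X$, with $\|R\|\le K'/\sqrt n$ and $|A-R|\le\varepsilon$.

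*Proof.* We use two facts. If a centred Gaussian matrix has $\mathbb E\,YY^T\preceq\lambda I$ and $\mathbb E\,Y^TY\preceq\lambda I$, Wick's formula gives

$$\mathbb E\|Y\|^4\le\mathbb E\operatorname{tr}(Y^TY)^2\le3\lambda\,\mathbb E|Y|^2.\tag{10}$$

If $\mathcal E$ is an orthogonal projection on the space of matrices, Bessel's inequality applied to $U(X+\rho G)-U(X+\rho(1-\mathcal E)G)$ gives

$$\rho^2|A\mathcal E|^2\le\mathbb E\,\varpi(\rho\|\mathcal EG\|/\sqrt n)^2.\tag{11}$$

Put $\mathcal N=1-\mathcal T$. The matrix $Y=\mathcal NA(G)$ satisfies the hypothesis of (10), so

$$\rho|\mathcal NA|^2=\mathbb E[U(X+\rho G)\cdot Y]\le K\,\mathbb E\|Y\|=O(\lambda^{1/4}).$$

Since $\mathcal T$ has rank at most $2n\operatorname{tr}S/\lambda$, this also shows that $A$ is within $\varepsilon$ of an operator of rank at most $K_1n$, for some $K_1=K_1(\varepsilon)$. Choose $\beta>0$ with $K_1\beta^2\le\varepsilon^2$.

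Let $\mathcal E$ project onto the right singular vectors of $A\mathcal N$ with singular values at least $\beta/\sqrt n$. Then $\mathcal E\preceq n\beta^{-2}\mathcal NA^TA\mathcal N$, and (10) gives $\mathbb E\|\mathcal EG/\sqrt n\|^4=O(\lambda/\beta^4)$. By (11), $|A\mathcal E|\le\varepsilon$ for small $\lambda$. The remainder $A\mathcal N(1-\mathcal E)$ has operator norm at most $\beta/\sqrt n$ and is within $\varepsilon$ of rank $K_1n$. Its squared Hilbert–Schmidt norm is therefore at most $2\varepsilon^2$.

Lastly, let $\mathcal E'$ project onto the right singular vectors of $A$ with singular values above $K'/\sqrt n$. Its rank is $O(n/K'^2)$, so (11) gives $|A\mathcal E'|\le\varepsilon$ for large $K'$. Take $R=\mathcal TA(1-\mathcal E')\mathcal T$ and rescale $\varepsilon$. ∎

*Proof of Theorem 4.* Let $\mathcal S$ be the countable family obtained from $U$ by repeatedly taking sensitivity matrices, with $\rho\in\{1,\frac12,\frac13,\dots\}$. Let $\bar S$ be a combination of its members, with positive weights depending only on $K$, such that $\operatorname{tr}\bar S\le1$.

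At each step, query a top eigenvector of $Q\,\mathbb E[\bar S(G)|\text{answers}]\,Q$ in the range of $Q$. These queries are orthonormal, so the expected top eigenvalues sum to at most one.

Suppose this strategy fails along a sequence of maps with $k\to\infty$, and hence $n\to\infty$. Stopping at a suitable step, we can fix answers for which the conditional variance of $U$ is at least $\varepsilon/2$, while

$$\|Q\,\mathbb E[S]\,Q\|\to0\quad\text{for every }S\in\mathcal S.\tag{12}$$

All maps are now evaluated at $G_0+QG'Q$. For such a map $\Phi$, let $\Phi_d$ be its Hermite component of degree $d$ in $G'$, and put $e_d(\Phi)=\limsup(\mathbb E|\Phi_d|^2)^{1/2}$. A tilde denotes evaluation at a copy of $G'$ with correlation $t\in(0,1)$, so that

$$\mathbb E\,\Phi\cdot\tilde\Phi=\sum_dt^d\,\mathbb E|\Phi_d|^2.\tag{13}$$

Write $\mathcal Q(Z)=QZQ$. In the notation of Lemma 5 we have $\mathcal T\preceq P\otimes I+I\otimes P$ and $P\preceq S/\lambda$. Hence

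$$n^{-1}|\mathcal T\mathcal Q\tilde{\mathcal T}|^2\le2\lambda^{-2}\,\mathcal QS\cdot\mathcal Q\tilde S+O(1/n).\tag{14}$$

We claim that $e_d(\mathcal QS)=0$ for all $d$ and all $S\in\mathcal S$. For $d=0$ this follows from (12), because the traces are bounded. Assume it for all degrees below $d$, and take $S_0\in\mathcal S$. Apply Lemma 5 to $S_0$, whose sensitivity matrix $S$ also lies in $\mathcal S$. We have

$$|\mathcal QR\mathcal Q\cdot\mathcal Q\tilde R\mathcal Q|\le K'^2n^{-1}|\mathcal T\mathcal Q\tilde{\mathcal T}|^2 .$$

By (13), (14) and the induction hypothesis, $t^{d-1}e_{d-1}(\mathcal QR\mathcal Q)^2=O(t^d)$. Letting $t\to0$ gives $e_{d-1}(\mathcal QR\mathcal Q)=0$.

The derivative of $\mathcal Q(S_0)_\rho$ in $G'$ is $\mathcal QA\mathcal Q$, so

$$\sqrt d\,e_d(\mathcal Q(S_0)_\rho)=e_{d-1}(\mathcal QA\mathcal Q).$$

The right side vanishes because the accuracy in Lemma 5 is arbitrary. Letting $\rho\to0$ proves the claim.

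Finally, apply Lemma 5 to $U$ itself. We have $|R\mathcal Q\cdot\tilde R\mathcal Q|\le K'|R|\,n^{-1/2}|\mathcal T\mathcal Q\tilde{\mathcal T}|$, whose mean tends to zero by the claim and (14). As before, it follows that $e_d(U_\rho)=0$ for every $d\ge1$. The degrees above $d$ contribute at most $K^2/(\rho^2d)$ to the variance of $U_\rho$. So this variance tends to zero, and letting $\rho\to0$, so does that of $U$. This is a contradiction. ∎

A *pinned Gaussian of order $k$* is the law of an $M\times N$ matrix $\Theta+P^\perp GP'^\perp$. Here $\Theta$ and the projections $P,P'$ have rank at most $k$, and $|\Theta|^2\le kN$. Conditioning on boundedly many further queries splits such a law into others of bounded order. The norm bound can then fail only with exponentially small probability. We reset $\Theta$ to zero on that event, at a cost $o(1)$ in $W_2$.

**Theorem 6.** For every $L,\varepsilon>0$ there is a $k$ such that the following holds for large $N$. Let $\nu=e^\phi\gamma$ be a probability law on $M\times N$ matrices with

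$$|\phi(X)-\phi(X')|\le L\sqrt N\,\|X-X'\|.$$

Then there are a mixture $\mu$ of pinned Gaussians of order $k$, and a law $\nu'$, such that $W_2(\mu,\nu')^2\le\varepsilon N$ and $D(\nu'\|\nu)\le\varepsilon N$.

*Proof.* Since $\mathbb E_\gamma\phi\le0$, inequality (2) gives $D(\nu'\|\gamma)\le D(\nu'\|\nu)+L\sqrt{2ND(\nu'\|\gamma)}$. Thus

$$D(\nu'\|\nu)\le N\quad\Longrightarrow\quad D(\nu'\|\gamma)\le KN,\quad \mathbb E_{\nu'}\|X\|\le K\sqrt N.\tag{15}$$

Replace $\phi$ by its Lasry–Lions regularisation [18],

$$\sup_Y\inf_Z\big[\phi(Z)+|Y-Z|^2/(4\kappa)-|X-Y|^2/(2\kappa)\big].$$

This lies between $\phi-\kappa L^2N$ and $\phi$, obeys the same Lipschitz bound, and has a $1/\kappa$-Lipschitz gradient $u$. For small fixed $\kappa$, it suffices to treat the regularised law.

By duality, $\|u\|_*\le L\sqrt N$. The function $\phi(\cdot+\Delta)-\phi$ is bounded by $L\sqrt N\|\Delta\|$ and has a $2/\kappa$-Lipschitz gradient. Therefore

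$$|u(X+\Delta)-u(X)|^2\le K\sqrt N\,\|\Delta\|.\tag{16}$$

*Tracking the dynamics.* The Langevin equation $dX=(-X+u(X))\,ds+\sqrt2\,dB$ preserves $\nu$. Write

$$X_T=e^{-T}X_0+O_T+\int_0^Te^{s-T}u(X_s)\,ds,\qquad O_T=\sqrt2\int_0^Te^{s-T}dB_s .$$

The drift integral has trace norm at most $L\sqrt N$. If the forcing $e^{-s}X_0+O_s$ is changed by $\Delta_s$, then (16) and Grönwall's inequality bound the squared change in the drift integral by $K_T\sqrt N\int_0^T\|\Delta_s\|ds$.

We may therefore freeze $O_s$ between the points of a fine time grid when computing the drift integral. After division by $\sqrt N$, it is then a robust function of finitely many Gaussian matrices, with a modulus independent of $X_0$. The matrix $O_T$ is a linear combination of these matrices.

Embed them as blocks of one square matrix and apply Theorem 4. Reveal the unused entries, and apply every block of every query to all the matrices, so that they are pinned along common subspaces. The conditional mean of the drift integral has trace norm at most $L\sqrt N$, so it can be truncated to bounded rank. For any $T,\varepsilon'>0$ we obtain

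$$X_T=e^{-T}X_0+\Theta+\sqrt{1-e^{-2T}}\,P^\perp GP'^\perp+\mathrm{err},\qquad\mathbb E|\mathrm{err}|^2\le\varepsilon'N.\tag{17}$$

Here $\omega=(\Theta,P,P')$ has bounded order, and $G$ is independent of $(X_0,\omega)$.

If $X_0$ is itself a pinned Gaussian, we can query its Gaussian part as well. In that case $\mathcal L(X_T)$ is within $\sqrt{\varepsilon'N}$ in $W_2$ of a mixture of pinned Gaussians of bounded order.

*First run.* Take $X_0\sim\nu$ and a time $T=T_1$ in (17). Round $\omega$ to a net of size $e^{K_1N}$, absorbing the change in the error. Then

$$\mathbb E\,D(\mathcal L(X_0|\omega)\|\gamma)\le D(\nu\|\gamma)+K_1N.$$

By (2) we can couple $X_0$ with a standard Gaussian $X_0'$, independent of $(\omega,G)$, so that $\mathbb E|X_0-X'_0|^2=O(N)$. The matrix

$$Y_0=e^{-T_1}X_0'+\Theta+\sqrt{1-e^{-2T_1}}\,P^\perp GP'^\perp$$

is a mixture of pinned Gaussians. Put $\Delta=Y_0-X_{T_1}$. For any $\varepsilon_1>0$, taking $T_1$ large and $\varepsilon'$ small, and using (15), we get

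$$Y_0-\Delta\sim\nu,\qquad\mathbb E\|\Delta\|\le\varepsilon_1\sqrt N,\qquad\mathbb E|\Delta|^2\le K_2N .$$

The constant $K_2$ may be very large.

*Second run.* Run the Langevin equation from $Y_0$ with fresh noise, and put $Y'_s=Y_s-e^{-s}\Delta$. This is an asymptotic coupling in the sense of [19]. The process $Y'$ starts from $\nu$ and has drift $-Y'+u(Y'+e^{-s}\Delta)$. Girsanov's theorem and (16) give

$$D(\mathcal L(Y'_T)\|\nu)\le K\sqrt N\,\mathbb E\|\Delta\|\int_0^\infty e^{-s}ds\le K\varepsilon_1N$$

for *every* $T$. Choose $\varepsilon_1$ with $K\varepsilon_1\le\varepsilon$, then $T$ with $e^{-2T}K_2\le\varepsilon/4$, and put $\nu'=\mathcal L(Y_T')$. By the tracking step, $\mathcal L(Y_T)$ is within $\sqrt{\varepsilon N}/2$ of a mixture of pinned Gaussians of bounded order. It is also within $\sqrt{\varepsilon N}/2$ of $\nu'$. ∎

*Proof of the upper bound in Theorem 3.* The optimal input distribution need not be regular in $J$, so we use the Arimoto–Blahut iteration [20]. Let $W_\eta$ be the output law for the pattern $\eta$, let $P_0$ be uniform on $\mathcal X$, and set

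$$P_{l+1}=P_le^{\iota_l}/Z_l,\qquad\iota_l(\eta)=D(W_\eta\|P_lW)+\sum_j\chi(z_j),$$

where $Z_l$ normalises. The objective in $\mathcal C_W$ equals $\mathcal O(P)=\mathbb E_P\iota_l-D(PW\|P_lW)$. By data processing, for every $P$,

$$\ln Z_l-D(P\|P_{l+1})\le\mathcal O(P)\le\ln Z_l+D(P\|P_l)-D(P\|P_{l+1}).\tag{18}$$

Fix $\delta\in(0,1)$. Summing the upper bound at the optimal $P$ gives an index $l\le K/\delta$ with $\mathbb E\ln Z_l\ge\mathbb E\,\mathcal C_W-\delta N$.

By induction, $\ln Z_l$ and each $\ln P_{l+1}(\eta)$ are $L\sqrt N$-Lipschitz in the operator norm of $J$, with $L=L(\delta)$. Indeed, a change $\Delta$ in $J$ moves $z$ by at most $K\sqrt N\|\Delta\|$ in $\ell^1$. This controls the change in $\ln W_\eta(y)$, and hence in $\ln P_lW(y)$, for each $y$. The coupling in Lemma 1(b) controls the change in their expectations.

Consider the joint law $\mathbf P=P_{l+1}(\eta|J)\,\gamma(dJ)$. It is invariant under permutations of either layer, so $\eta$ is uniform. Fix $\eta_0\in\mathcal X$ and let $\nu$ be the law of $J$ given $\eta_0$. Its density is $|\mathcal X|P_{l+1}(\eta_0|J)$, so Theorem 6 applies. For a small $\tau$ to be chosen, it gives $\mu,\nu'$ with

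$$W_2(\mu,\nu')\le\tau\sqrt N/3,\qquad D(\nu'\|\nu)\le\tau N.$$

By further conditioning, arrange that in each component of $\mu$ the projections have a common rank $k$, and that the range of $P'$ contains $\eta_0$. Arrange also that $P^\perp\Theta P'^\perp=0$, by querying the row space of the original $\Theta$. Each component of $\mu_\tau$ then has the form (5), without the shuffle, and $|a|^2+|b|^2=O(N)$.

Take the first column of $b'$ proportional to $\eta_0$. Round all other columns to a fine fixed grid, and restore the normalisations by Gram–Schmidt. The grid can be chosen to keep $W_2(\mu,\nu')\le\tau\sqrt N$. Grid points in $\mathbb R^{2k}$ with total squared norm $O(N)$ take only $O(N^{k/(k+1)})$ distinct values. So the lists satisfy the hypotheses of Proposition 2, and up to shuffling there are $e^{o(N)}$ of them.

By (4), (15) and the Lipschitz bound on $\phi=\ln(d\nu/d\gamma)$,

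$$D(\mu_\tau\|\nu)\le D(\nu'\|\nu)+\tau N+\mathbb E_{\nu'}\phi-\mathbb E_{\mu_\tau}\phi\le K_L\sqrt\tau\,N .$$

Now shuffle both layers. This takes $(\eta_0,\nu)$ to $\mathbf P$, and takes $(\eta_0,\mu_\tau)$ to a mixture of $e^{o(N)}$ planted laws. Relative entropy does not increase under the shuffle. The mean relative entropy of the components exceeds that of the mixture by at most $o(N)$. Hence some planted law $\mathbf P'$ satisfies

$$D(\mathbf P'\|\mathbf P)\le(K_L\sqrt\tau+o(1))N.$$

Let $E_N$ be its ensemble. By Proposition 2, $\mathcal D(E_N)\le K_L\sqrt\tau+o(1)$. Apply the lower bound in (18) to $\mathbf P'(\cdot|J)$, and use (2) to compare the means of $\ln Z_l$ under the two laws of $J$. This gives

$$\mathcal I(E_N)\ge N^{-1}\mathbb E\,\mathcal C_W-\delta-K_L\tau^{1/4}-o(1).$$

For $\tau$ small enough, $E_N$ is eventually $\delta$-stable, and $\mathcal I(E_N)\ge N^{-1}\mathbb E\,\mathcal C_W-2\delta$.

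Together with (9), this proves the convergence of $\mathbb E\,\mathcal C_W/N$, formula (8), and the error bound. Gaussian concentration gives convergence almost surely and in mean. Finally, by Lemma 1(a), for each $\varepsilon$ some read-out has $0\le\mathcal C-\mathcal C_W\le\varepsilon(M+K\|J\|^2)$. This proves the last assertion. ∎

## V. Conclusions

The capacity of a Gaussian feedforward layer with finitely many input rates has a thermodynamic limit, for every threshold, every fixed sparseness and every positive noise variance. No ansatz for replica symmetry breaking is needed to express it. Any such effect is represented by extra hidden labels and by the constraint on $\mathcal D$. Each $\delta$-stable ensemble gives a rigorous lower bound through (9), and these bounds are asymptotically sharp.

The proof of Theorem 4 uses compactness, so it gives no explicit bound on the number of labels needed for a given accuracy. We have not determined when finitely many labels suffice, and we have not evaluated (8) numerically. Diluted and non-Gaussian weights are not covered.

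## Appendix

Here we prove Proposition 2, using the Hamilton–Jacobi approach to inference [21]. An order property takes the place of the usual convexity. The monotone iteration below is reminiscent of the potential method for coupled recursions [22].

### 1. Interpolation

Give the rows of $a$ deterministic marks from a finite set, and use only shuffles $\omega$ that preserve the marks. Assume that the marked empirical laws converge weakly and that their second-moment matrices converge. We first compute $\lim D(\mathcal L(J)\|\gamma)/N$ in this setting.

Consider triples $w=(w_J,w_a,w_b)$ with the shapes of $(J,a,b)$. For $\theta=(t,q,r)$, let $\gamma_\theta$ be the centred Gaussian law under which the entries of $w_J$ have variance $t$, and the rows of $w_a$ and $w_b$ have covariances $q$ and $r$, all independently. Its covariance $\Sigma=\Sigma_\theta$ is linear in $\theta$. We work on the convex domain

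$$0\le t\le1,\quad q,r\succeq0,\quad\Pi'q\Pi'\preceq(1-t+\tau/2)I,\quad\Pi''r\Pi''\preceq\alpha(1-t+\tau/2)I,$$

ordered componentwise.

For arrays $\ell,\ell'$, form the triple $s$ with

$$s_a=(a'+\ell,\ a''),\qquad s_b=(b',\ b''+\ell'),\qquad s_J=s_as_b^T/\sqrt N.\tag{19}$$

It is affine in $(\ell,\ell')$. Let $\bar s$ and $\Lambda$ be its mean and covariance when $\ell=\sqrt{1-\tau}\,P_{a''}^\perp G$ and $\ell'=\sqrt{(1-\tau)N/M}\,G'$. The contributions of $\ell$ and $\ell'$ to $s_J$ are orthogonal, so $\Lambda^{1/2}\Sigma\Lambda^{1/2}\preceq(1-\tau/4)I$ for large $N$.

Given $\omega$, draw $w$ from the Gaussian law with mean $\Sigma\bar s$ and covariance $\Sigma-\Sigma\Lambda\Sigma$. At $\theta=(1,0,0)$, $w_J$ has the law (5). The conditional density relative to $\gamma_\theta$ is

$$L_\omega(w)=\mathbb E_G\exp\big(\zeta\cdot w-\tfrac12\zeta\cdot\Sigma\zeta\big),\qquad\zeta=\bar s+i\Lambda^{1/2}G.$$

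It solves $\partial_\beta L=-\frac12\operatorname{tr}(\Sigma_\beta\nabla^2L)$ for every direction $\beta$ in parameter space. Moreover,

$$s:=\nabla\ln L=\bar s-\Gamma(w-\Sigma\bar s),\qquad\Gamma=\Lambda^{1/2}(I-\Lambda^{1/2}\Sigma\Lambda^{1/2})^{-1}\Lambda^{1/2}.$$

This $s$ again has the form (19). The operator $\Gamma$ has bounded norm and rank $O(N)$, and all moments of $|s|/\sqrt N$ are bounded.

Let $Z=\mathbb E_\omega L_\omega$ and $F(\theta)=2N^{-1}\mathbb E\ln Z$, and let $\langle\cdot\rangle$ average over $\omega$ given $w$. Put

$$m=\nabla\ln Z=\langle s\rangle,\qquad\mathcal H=\nabla^2\ln Z=\operatorname{Cov}(s)-\langle\Gamma\rangle.$$

Differentiating with the heat equation gives

$$\partial_\beta F=N^{-1}\mathbb E\,m\cdot\Sigma_\beta m,\qquad\partial_\beta\partial_{\beta'}F=N^{-1}\mathbb E\operatorname{tr}(\Sigma_\beta\mathcal H\Sigma_{\beta'}\mathcal H).\tag{20}$$

So $\nabla F$ is bounded, nonnegative and increasing in $\theta$. Also

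$$\operatorname{tr}(\Sigma_\beta\mathcal H)^2\ge-2\operatorname{tr}(\Sigma_\beta\operatorname{Cov}(s)\Sigma_\beta\langle\Gamma\rangle)\ge-K|\beta|^2\langle|s|^2\rangle,$$

so $F+K|\theta|^2$ is convex. Let $f$ be a locally uniform subsequential limit of $F$.

### 2. The limiting equation

At every interior point $\theta$ where $f$ is differentiable, we claim that

$$\partial_tf=\operatorname{tr}(\nabla_qf\,\nabla_rf).\tag{21}$$

Put $e=(1,I,I)$. Since $\partial_eF$ is bounded, there are $\theta_N\to\theta$ at which $\partial_e^2F\le K\sqrt N$. There $\mathbb E|\operatorname{Cov}(s)|^2=o(N^2)$ by (20). Hence the overlap $(s_b^1)^Ts_b^2/N$ of two posterior samples differs from $m_b^Tm_b/N$ by $o(1)$ in probability.

Next we show that $m_b^Tm_b/N$ is self-averaging. By symmetry, $\mathbb E[\ln Z|\omega]$ does not depend on $\omega$. The Gaussian Poincaré inequality then gives $\operatorname{Var}\ln Z=O(N)$.

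For $\beta\succeq0$, realise the parameters $\theta_N+v\beta$, $0\le v\le\delta$, by adding Brownian increments to $w$ under the reference law. Under the tilted law $m_v$ is a martingale, and $\ln Z_v$ has drift $\frac12m_v\cdot\Sigma_\beta m_v$ and quadratic variation rate $m_v\cdot\Sigma_\beta m_v$. Since $\mathbb E|m|^2=N\partial_eF$,

$$\mathbb E\Big|\frac{m_0\cdot\Sigma_\beta m_0}{N}-\frac{2\ln(Z_\delta/Z_0)}{N\delta}\Big|\le\frac K{\sqrt{N\delta}}+K\big[\partial_eF(\theta_N+\delta\beta)-\partial_eF(\theta_N)\big]^{1/2}.$$

By semiconvexity, the right side vanishes as $N\to\infty$ and then $\delta\to0$. So the overlap concentrates at $\nabla_rF(\theta_N)$.

By (19), $\partial_tF$ is the mean scalar product of the overlaps of $s_a$ and $s_b$. Since $\nabla F(\theta_N)\to\nabla f(\theta)$, equation (21) follows.

### 3. Selection of the saddle point

Write $h=(q,r)$ and $\mathbf 1=(I,I)$, and let $\nabla$ now act on $h$ alone. For $\pi=(\pi_q,\pi_r)$, put $\bar\pi=(\pi_r,\pi_q)$ and $H(\pi)=\operatorname{tr}\pi_q\pi_r$. By (19) and (20), the gradients of $f$ lie in the compact set

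$$\mathcal P=\{\pi\succeq0:\ |\pi|\le K,\ \Pi'\pi_r\Pi'\preceq I,\ \Pi''\pi_q\Pi''\preceq\alpha I\}.$$

By monotonicity, the gradient of $f(t,\cdot)$ has a limit $\nabla^+f(t,h)$ as $h$ is approached from strictly above. For $h\succ0$ it also has a limit $\nabla^-f(t,h)$ from strictly below. By semiconvexity, all limits of gradients as $(t',h')\to(t,h)$ lie between these two. By (21), if $\pi=\nabla^\pm f(t,h)$ then $(H(\pi),\pi)$ is a subgradient of $f$, up to the quadratic correction. We show that

$$f(1,0)=\max\{f(0,\bar\pi)-H(\pi):\ \pi\in\mathcal P,\ \pi\preceq\nabla^+f(0,\bar\pi)\}.\tag{22}$$

We need a transport property. For small $\beta\succ0$, the difference $d=f(t,h+\beta)-f(t,h)$ has $\nabla d\succeq0$. By (21) it solves $\partial_td=\bar\pi\cdot\nabla d$ almost everywhere, where $\pi$ is the average of the two gradients. Letting $\beta\to0$ gives two conclusions:

- In a region where $\overline{\nabla f}\preceq c$, the gradient $\nabla^+f$ increases in the direction $(-1,c)$.
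- In a region where $\overline{\nabla f}\succeq c$, it increases in the direction $(1,-c)$.

Let $c_t$ be either $\varepsilon(2-t)$ or $\varepsilon(1+t)$, with $\varepsilon$ small. Put

$$h_t(\pi)=(1-t)\bar\pi+c_t\mathbf 1,\qquad V_t(\pi)=f(t,h_t(\pi))-(1-t)H(\pi).$$

Call $\pi\in\mathcal P$ *feasible* at $t$ if $\pi\preceq\nabla^+f(t,h_t(\pi))$. Let $v(t)$ be the maximum of $V_t$ over feasible $\pi$. Feasibility is a closed condition, so $v$ is upper semicontinuous.

If $\pi'=\nabla^+f(t,h_t(\pi))\succeq\pi$, then $\pi'$ is feasible, and monotonicity of the gradient gives

$$V_t(\pi')-V_t(\pi)\ge(1-t)H(\pi'-\pi)\ge0.$$

So a maximiser of largest trace satisfies $\pi=\nabla^+f(t,h_t(\pi))$.

The same inequality holds when $\pi'=\nabla^-f(t,h_t(\pi))\preceq\pi$. Among the points with $\nabla^-f(t,h_t(\pi))\preceq\pi$ and $V_t(\pi)\ge v(t)$, one of least trace therefore satisfies $\pi=\nabla^-f(t,h_t(\pi))$. It is feasible, so it too is a maximiser.

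For $c_t=\varepsilon(2-t)$, use the first maximiser. The transport property with $c=\bar\pi+\varepsilon\mathbf 1$ shows that it stays feasible at $t-\delta$ for small $\delta>0$. The subgradient inequality then gives $v(t-\delta)\ge v(t)-K\delta^2$. With upper semicontinuity, this implies $v(0)\ge v(1)$.

For $c_t=\varepsilon(1+t)$, use the second maximiser and $c=\bar\pi-\varepsilon\mathbf 1$. The same argument gives $v(t+\delta)\ge v(t)-K\delta^2$, and so $v(1)\ge v(0)$.

In both cases, as $\varepsilon\to0$, $v(1)$ tends to $f(1,0)$ and $v(0)$ tends to the right side of (22). This proves (22). The largest-trace argument also shows that its maximum is attained where $\pi=\nabla^+f(0,\bar\pi)$.

### 4. The initial condition

At $t=0$, the arrays $w_a$ and $w_b$ are independent. Omitting $P^\perp_{a''}$ from $\ell$ changes the whitened law of $w_a$ by $O(1)$ in $W_2$. Both laws have relative Fisher information $O(N)$, so by (3) the change in $F$ is $o(1)$.

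A uniform shuffle has the same single-row marginals as independent sampling from the empirical law given the mark. Its relative entropy to that product law is at most $\ln(M+N)$ times the number of distinct marked rows, which is $o(N)$. By data processing, $F(0,q,r)$ therefore equals, up to $o(1)$, the function $\psi$ of the empirical laws, with $a$ conditioned on its mark.

The differential entropy of a vector plus nondegenerate Gaussian noise is weakly continuous under a second-moment bound (compare [23]). Indeed, the densities are bounded and converge pointwise, and their tails contribute uniformly little. So $f(0,\cdot)$ depends only on the limiting laws and second-moment matrices.

By (22), $D(\mathcal L(J)\|\gamma)/N$ thus converges to a number that depends only on these limits. If they are the laws and second moments of a marked ensemble, then $f(0,\cdot)=\psi$ is continuously differentiable. The maximum in (7) then exists and equals this number.

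### 5. Completion of the proof

Trivial marks handle the last term of (6). For the middle term, use the marks $\bar y_j$ and condition on their joint histogram with the rows of $a$. This histogram has $e^{o(N)}$ possible values, so the conditioning changes the term by $o(N)$. Along a convergent sequence of lists it converges weakly in probability, by the law of large numbers. The comparison with independent sampling also gives $I(\bar z;\bar y)=MI(a;y)+o(N)$. Thus $\bar I/N$ converges too, and its limit depends only on the limiting laws and second moments.

To realise an ensemble $E$, choose rows in asymptotically correct proportions. Then multiply $a''$ and $b'$ by matrices tending to $I$ to restore the normalisations. This proves the second assertion of Proposition 2.

For the first assertion, pass to a subsequence along which the laws and second moments of $E_N$ converge. Realise each $E_N$ by a list so large that its laws, second moments and two normalised quantities are within $1/N$ of those of $E_N$. The new lists have the same limiting laws and second moments as the original ones. So $\mathcal D(E_N)$ and $\mathcal I(E_N)$ have the same limits as $D(\mathcal L(J)\|\gamma)/N$ and $\bar I/N$. ∎
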